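\documentclass[smallcondensed]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\begin{document}

\title{A Lower Dimensional Approach to the Z-Tensor Complementarity Problem with Quadratic Convergence and Polynomial Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the complementarity problem with an arbitrary Z-tensor of order $m$ and dimension $n$ and an arbitrary right hand side. For strong M-tensors, Li, Chen and Guan obtained a solution as a monotone limit by solving lower dimensional linear systems, without a rate. We give a method of this type that starts from zero and, whenever the problem is feasible, increases Q-quadratically to the least solution. Neither strict complementarity nor nonsingularity is assumed. We then improve the method so that its cost is polynomial in $n$ and in the \emph{double} logarithm of the condition numbers. For integer data of norm at most $2^L$, no condition number remains: $O(n^5(n\log m+\log L)^4)$ linear systems decide feasibility and give the exact support of the least solution, and $3\lceil\log\log(1/\varepsilon)\rceil$ more give each component with relative error $\varepsilon$. Examples show that the earlier method can need exponentially many iterations.
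\keywords{Z-tensor complementarity problem \and least solution \and monotone convergence \and quadratic convergence \and arithmetic complexity}
\subclass{15A69 \and 65K10 \and 90C33 \and 90C60}
\end{abstract}

\section{Introduction}

Given a tensor ${\cal A}$ of order $m\ge2$ and dimension $n$ and a vector $b\in\mathbb R^n$, the tensor complementarity problem (TCP) asks for an $x$ with
\begin{equation}\label{tcp}
x\ge0,\qquad F(x)={\cal A}x^{m-1}-b\ge0,\qquad x^TF(x)=0 .
\end{equation}
It arises, for example, in multi-person games \cite{HQ}. If ${\cal A}$ is a Z-tensor, we call it a Z-TCP. A feasible Z-TCP has a least solution, which is also a sparsest one \cite{LQX,Tamir}. For $m=2$, Chandrasekaran's method \cite{Chan} finds it by solving at most $n$ linear systems. For $m>2$ the least solution may be irrational, and it may jump when $b$ is perturbed, even if ${\cal A}$ is a strong M-tensor.

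Several methods exploit this sign structure. One group reduces the TCP to lower dimensional tensor equations, which remain to be solved \cite{HBLZ,XLX17,XLX19}. Another consists of monotone linearized or fixed point iterations \cite{GL,HLW,LL,ZWH}, with a linear rate under further assumptions in \cite{HLW}. More is known when $b\ge0$, since the problem is then a tensor equation. Guo \cite{Guo} computed its minimal nonnegative solution and gave sufficient conditions for a linear rate. For strong M-tensors, Newton type methods converge globally and quadratically when $b>0$, and under structural assumptions when $b\ge0$ \cite{HLQZ,LXG}.

Our starting point is the theorem of Li, Chen and Guan \cite[Theorem 1]{LCG}. For a strong M-tensor, their method solves linear systems on growing index sets, and its iterates increase from zero to a solution of (\ref{tcp}). The theorem does not identify that solution and gives no rate. We know of no later method with a superlinear rate, or a polynomial bound for finding the least solution, that covers all strong M-tensors and all $b$. We obtain both for all Z-tensors.
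\begin{itemize}
\item The iterates increase from zero. They are bounded exactly when the problem is feasible, and then they converge Q-quadratically to the least solution (Theorem \ref{th1}).
\item For real data, the number of linear systems is polynomial in $n$ and in the double logarithms of two condition numbers and of the inverse tolerance (Theorem \ref{th2}).
\item For integer data of norm at most $2^L$, feasibility and the support of the least solution are determined with a number of linear systems polynomial in $n$, $\log m$ and $\log L$ (Theorem \ref{th3}).
\end{itemize}
A single logarithm would not give the last result, because the condition numbers can be doubly exponential in $n$. All bounds refer to exact real arithmetic with comparisons, square roots and $(m-1)$th roots. They do not count bit operations.

Section \ref{s2} gives the basic method and its convergence, and Section \ref{s3} the improvement that yields the complexity bounds. Section \ref{s4} contains three examples.

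We write $[n]=\{1,\ldots,n\}$, $e$ for a vector of ones, $\|\cdot\|$ for the maximum norm and $\log$ for $\log_2$. Inequalities, minima, products, quotients, logarithms and powers $x^{[\alpha]}$ of vectors are componentwise. Subvectors and submatrices are $x_I$, $B_{IJ}$ and $B_I=B_{II}$. Constants in $O(\cdot)$ are absolute.

\section{A Lower Dimensional Newton Approach To Z-TCP}\label{s2}

\begin{definition}
For a real tensor ${\cal A}=(a_{i_1\ldots i_m})$, let
\[
({\cal A}x^{m-1})_i=\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad
\|{\cal A}\|=\max_i\sum_{i_2,\ldots,i_m}|a_{ii_2\ldots i_m}| .
\]
It is a Z-tensor if all entries other than the $a_{i\ldots i}$ are nonpositive. A Z-tensor is a strong M-tensor if ${\cal A}x^{m-1}>0$ for some $x>0$ (see \cite{DQW} for equivalent definitions).
\end{definition}

We use two classical facts. A Z-matrix $B$ with $Bp>0$ for some $p\ge0$ is nonsingular, and $B^{-1}\ge0$ \cite{BP}. If the feasible set $\{x\ge0\mid F(x)\ge0\}$ of a Z-TCP is nonempty, it has a least element $x^*$, which solves (\ref{tcp}) \cite{Tamir}.

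Throughout, ${\cal A}$ is a Z-tensor. The cases $b\le0$ and ${\cal A}=0$ are trivial. Otherwise we divide ${\cal A}$ by $\|{\cal A}\|$ and $b$ by $\max_ib_i$, which only rescales $x$. So we assume
\[
\|{\cal A}\|=1,\qquad \max_i b_i=1 .
\]
As in \cite{HLQZ,LCG,LXG}, we use the variable $y=x^{[m-1]}\ge0$. Put $f(y)=F(x)$ and $y^*=(x^*)^{[m-1]}$. Then
\begin{equation}\label{form}
f_i(y)=a_{i\ldots i}y_i-\sum_{(i_2,\ldots,i_m)\ne(i,\ldots,i)}|a_{ii_2\ldots i_m}|\,(y_{i_2}\cdots y_{i_m})^{1/(m-1)}-b_i .
\end{equation}
Geometric means are concave and nondecreasing. Hence $f_i$ is convex, and
\begin{equation}\label{Z}
f_i(v)-f_i(u)\le v_i-u_i\qquad\mbox{if }0\le u\le v .
\end{equation}
The next lemma will keep our iterates below the least solution.

\begin{lemma}\label{comp}
Let $u,v\ge0$ vanish outside $I$, and let $w\ge u$. If $f_I(u)<f_I(w)$ and $f_I(v)\le f_I(w)$, then $v\le w$.
\end{lemma}
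{\bf Proof}
Otherwise there is a largest $t\in[0,1)$ such that $p=u+t(v-u)\le w$, and $p_i=w_i$ for some $i\in I$. Then (\ref{Z}) gives $f_i(p)\ge f_i(w)$, whereas convexity gives $f_i(p)<f_i(w)$.
\qed

Like \cite{Chan,LCG,Tamir,XLX17}, we work on a growing set of violated constraints. However, we admit an index only when its violation reaches a level $\sigma$, measured by
\[
G(y,\sigma)=f(y)+\sigma(e+y^{[2]}) .
\]
The quadratic term makes the subproblems solvable for every Z-tensor. We identify $\mathbb R^I$ with the vectors that vanish outside $I$. For $0<\gamma\le1/16$, let
\begin{equation}\label{g}
g(v)=G_I(v,2\gamma),\qquad v\in\mathbb R^I_+ .
\end{equation}
The components of $g$ are convex, $g'(v)$ is a Z-matrix for $v>0$, and
\begin{equation}\label{Zg}
g_i(v)-g_i(u)\le(1+4\gamma v_i)(v_i-u_i)\qquad\mbox{if }0\le u\le v .
\end{equation}
A Newton step for $g$ is the lower dimensional linear system
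\begin{equation}\label{newton}
g'(v^j)(v^{j+1}-v^j)=-g(v^j).
\end{equation}

\medskip\noindent
{\bf Algorithm 1. (A Lower Dimensional Regularized Newton Approach)}
\begin{itemize}
\item[]{\bf Initial.} Let $y^{(0)}=0$, $\sigma_0=1/4$, $I_{-1}=\emptyset$ and $k=0$.
\item[]{\bf Step 1.} Let $I_k=\{i\mid G_i(y^{(k)},\sigma_k)\le0\}$. If $I_k\ne I_{k-1}$, call the iteration \emph{expanding} and put $\sigma_{k+1}=\sigma_k/4$. Otherwise call it \emph{refining} and put $\sigma_{k+1}=\sigma_k^2$. Define $g$ by (\ref{g}) with $I=I_k$ and $\gamma=\sigma_{k+1}$, and let $u=y^{(k)}_I$. Call $v\in\mathbb R^I$ \emph{acceptable} if
\[
v\ge u,\qquad 0\le g(v)\le\gamma(e+v^{[2]}).
\]
\item[]{\bf Step 2.} In a refining iteration, try three steps (\ref{newton}) from $u$. Give up if a matrix is singular or a point is not positive. If an acceptable $v$ appears, go to Step 4.
\item[]{\bf Step 3.} Apply (\ref{newton}) from $v^0=e/\gamma$ until an acceptable $v$ appears.
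\item[]{\bf Step 4.} Let $y^{(k+1)}$ be $v$ extended by zeros. Increase $k$ by one and return to Step 1.
\end{itemize}

\noindent{\bf Remark 1.}
The iterates in the original variable are $x^{(k)}=(y^{(k)})^{[1/(m-1)]}$. No feasible point and no bound on $x^*$ is required. We analyze the infinite sequence, so that any stopping tolerance can be imposed.

\medskip
We first study (\ref{newton}). The monotonicity in the next lemma is classical \cite[Section 13.3]{OR}. Inequality (\ref{three}) in its proof was suggested by L\"owner's inequalities for divided differences \cite{Low}.

\begin{lemma}\label{newt}
Let $0\le u\le v^0$ and $g(u)<0\le g(v^0)$. Then the points $v^j$ in (\ref{newton}) are well defined and decrease to a point $z>u$, which is the only zero of $g$ in $\{v\mid v\ge u\}$. The numbers $\xi_j=\|(v^j-z)/(v^j-u)\|$ satisfy
\[
\xi_{j+1}\le\xi_j^2,\qquad 0\le g(v^j)\le\xi_j\big(e+(v^j)^{[2]}\big).
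\]
\end{lemma}
{\bf Proof}
Let $v\ge u$ and $g(v)\ge0$. Then $v>u$ by (\ref{Zg}). Convexity gives $g'(v)(v-u)\ge g(v)-g(u)>0$, so $g'(v)^{-1}\ge0$. The Newton successor $v^+$ therefore satisfies $v^+\le v$. Also $g'(v)(v^+-u)\ge-g(u)>0$, so $v^+>u$, and $g(v^+)\ge0$ by convexity. Thus $v^j$ decreases to some $z\ge u$ with $g(z)\ge0$. Again $z>u$, and the limit of (\ref{newton}) is $g(z)=0$. Another zero $z'\ge u$ satisfies $g'(z)(z'-z)\le0$, so $z'\le z$. By symmetry $z'=z$.

Fix $v=v^j$ and put $H=(v-z)(v-u)/(z-u)$. We claim that each geometric mean $M(y)=\prod_l y_l^{\alpha_l}$, where $\alpha_l\ge0$ and $\sum_l\alpha_l=1$, satisfies
\begin{equation}\label{three}
\nabla M(v)^TH\ge\frac{(M(v)-M(z))(M(v)-M(u))}{M(z)-M(u)} .
\end{equation}
By continuity we may assume $u>0$. Write $z_l/v_l=\exp(-2a_l)$ and $u_l/z_l=\exp(-2c_l)$, with $a_l\ge0$ and $c_l>0$. Then $H_l=v_l\Phi(a_l,c_l)$, where
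\[
\Phi(a,c)=\frac{2\sinh a\,\sinh(a+c)}{\sinh c}=\sinh 2a+\frac{2\sinh^2a}{\tanh c}.
\]
This function is convex for $a\ge0$, $c>0$. Indeed, $\sinh$ is convex and $\tanh$ is concave there, and $p^2/q$ is convex, nondecreasing in $p\ge0$ and nonincreasing in $q>0$. The two sides of (\ref{three}) are $M(v)\sum_l\alpha_l\Phi(a_l,c_l)$ and $M(v)\Phi(\sum_l\alpha_la_l,\sum_l\alpha_lc_l)$. So the claim is Jensen's inequality.

Let $\zeta=(v-z)/(z-u)$ and $Z=\|\zeta\|$. With $D=M(v)-M(z)$ and $P=M(z)-M(u)$, the right side of (\ref{three}) is $D+D^2/P\ge(1+2\zeta_i)D-\zeta_i^2P$. Hence
\[
\nabla\phi(v)^TH\le(1+2\zeta_i)(\phi(v)-\phi(z))-\zeta_i^2(\phi(z)-\phi(u))
\]
holds for $\phi=-M$. It holds with equality for $\phi(y)=1$, $y_i-z_i$ and $(y_i-z_i)^2$. By (\ref{form}) it holds for $\phi=g_i$, which gives $g'(v)H\le(1+2Z)g(v)$. Thus $v-v^+\ge H/(1+2Z)$, and
\[
\frac{v_i^+-z_i}{z_i-u_i}\le\zeta_i-\frac{\zeta_i(1+\zeta_i)}{1+2Z}=\frac{\zeta_i(2Z-\zeta_i)}{1+2Z}\le\frac{Z^2}{1+2Z}.
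\]
Since $\xi_j=Z/(1+Z)$, this gives $\xi_{j+1}\le\xi_j^2$. Finally, $v-z\le\xi_jv$ and (\ref{Zg}) yield $g_i(v)\le\xi_j(v_i+4\gamma v_i^2)\le\xi_j(1+v_i^2)$.
\qed

\begin{proposition}\label{inner}
Let $u\ge0$ and $g(u)\le-\gamma e$. Then $g$ has a unique zero $z\ge u$, and
\begin{equation}\label{range}
u+(\gamma/5)e\le z\le e/\gamma .
\end{equation}
If $g(v^0)\ge0$ and $0\le v^0-u\le C(z-u)$, then (\ref{newton}) gives an acceptable point within $\lceil\log C+\log\ln(1/\gamma)\rceil$ steps. This applies to $v^0=e/\gamma$ with $C=5/\gamma^2$.
\end{proposition}
{\bf Proof}
If $v\ge0$ and $v_i=\|v\|\ge1/\gamma$, then $g_i(v)\ge2\gamma v_i^2-v_i-1>0$. Hence $u\le e/\gamma$ and $g(e/\gamma)>0$, so Lemma \ref{newt} gives $z\le e/\gamma$. By (\ref{Zg}), $\gamma\le g_i(z)-g_i(u)\le5(z_i-u_i)$. This proves (\ref{range}). The step count follows from $\xi_j\le(1-1/C)^{2^j}\le\exp(-2^j/C)$, since $v^j$ is acceptable once $\xi_j\le\gamma$.
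\qed

For $0<t\le1/4$, let $k(t)$ be the first refining iteration with $\sigma_k\le t$.

\begin{proposition}\label{mono}
Algorithm 1 is well defined. The support of $y^{(k)}$ is $I_{k-1}$, and $I_{k-1}\subseteq I_k$. The sequence $\{x^{(k)}\}$ is nondecreasing and lies below every feasible point. In each refining iteration,
\begin{equation}\label{res}
G(y^{(k)},2\sigma_k)\ge0 .
\end{equation}
Moreover, $k(t)\le n+\log\log(1/t)$ and $\sigma_{k(t)}\ge4^{-n}t^2$.
\end{proposition}
{\bf Proof}
We use induction on $k$. Since $\sigma_k\ge4\gamma$, the definition of $I=I_k$ gives $g(u)\le-\gamma e$. So an acceptable $v$ is found, and $v>u$ by (\ref{Zg}). Acceptability gives
\[
G_I(y^{(k+1)},\sigma_{k+1})\le0\le G_I(y^{(k+1)},2\sigma_{k+1}).
\]
The left inequality shows $I_k\subseteq I_{k+1}$. If these sets are equal, the right one and the definition of $I_{k+1}$ give (\ref{res}) for $k+1$. Iteration $0$ is expanding because $\max_ib_i=1$. If $w\ge y^{(k)}$ and $f(w)\ge0$, then Lemma \ref{comp} gives $w\ge y^{(k+1)}$, since $f_I(u)<0$ and $f_I(v)<0$.

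At most $n$ iterations are expanding, and each divides $\sigma_k$ by four. Each refining iteration before $k(t)$ squares a number in $(t,1/4]$. The last two bounds follow.
\qed

Suppose that the problem is feasible, and let $I^*$ be the support of $x^*$. For $t\ge0$, let $y^*(t)$ be the least element of $\{y\ge0\mid f(y)\ge-te\}$. As $t\downarrow0$, it increases to a point $y\le y^*$ with $f(y)\ge0$, that is, to $y^*$. Its support is thus $I^*$ for small $t$, while $y^*(1)=0$. Our condition numbers are
\[
K=\|y^*\|\ge1,\qquad \delta=\tfrac12\sup\{t\mid y^*(t)\mbox{ has support }I^*\}\in(0,\tfrac12].
\]
Only decreases of $b$ enter this definition, which is why $\delta>0$ without strict complementarity. Put $t_*=\delta^2/(64K^4)$.

\begin{theorem}\label{th1}
If the Z-TCP is infeasible, then $\|x^{(k)}\|\to\infty$. Otherwise $x^{(k)}$ increases to the least solution $x^*$ Q-quadratically, and the following statements hold.
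\begin{itemize}
\item[(i)] In each refining iteration, $\|\min\{x^{(k)},F(x^{(k)})\}\|\le4K^2\sigma_k$.
\item[(ii)] Each iteration $k=k(t_*)+j$, $j\ge0$, is refining, has $I_k=I^*$, and solves at most three linear systems. Moreover,
\[
\big(1-2^{-2^j}\big)x^*\le x^{(k)}\le x^* .
\]
\end{itemize}
\end{theorem}
{\bf Proof}
If the iterates are bounded, their limit is feasible by (\ref{res}). It lies below every feasible point, so it is $x^*$. Conversely, any feasible point bounds the iterates. Assume feasibility from now on. In a refining iteration, (\ref{res}) gives $f(y^{(k)})\ge-\rho_ke$ with $\rho_k=4K^2\sigma_k$. Since $f_i(y^{(k)})<0$ on the support of $y^{(k)}$, statement (i) follows.

Let $k\ge k(t_*)$ be refining. Then $\rho_k\le\delta\sqrt{\sigma_k}/2<\delta/2$. Thus $\hat y\le y^{(k)}\le y^*$ for $\hat y=y^*(\delta)$. So the support is $I=I^*$ from here on, and all later iterations are refining. Complementarity gives $f_I(\hat y)=-\delta e$ and $f_I(y^*)=0$. By convexity, the point $v=y^*-(\rho_k/\delta)(y^*-\hat y)$ satisfies $f_I(v)\le-\rho_ke$. Lemma \ref{comp}, with $u=\hat y$ and $w=y^{(k)}$, yields
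\begin{equation}\label{err}
0\le y^*-y^{(k)}\le(\rho_k/\delta)y^*\le\sqrt{\sigma_k}\,y^* .
\end{equation}
As $\sigma_{k(t_*)+j}\le4^{-2^j}$, taking roots proves the error bound in (ii). By (\ref{Z}), also $y_i^*-y_i^{(k)}\ge-f_i(y^{(k)})\ge\sigma_k$ for $i\in I$. Together with (\ref{err}) for $k+1$, this gives
\[
\|y^{(k+1)}-y^*\|\le(4K^3/\delta)\|y^{(k)}-y^*\|^2 .
\]
The change from $y_I$ to $x_I$ is a diffeomorphism near $y_I^*>0$, so $x^{(k)}$ also converges Q-quadratically.

It remains to show that Step 2 succeeds. With $u=y^{(k)}_I$, convexity gives
\[
g'(u)(u-\hat y)\ge f_I(u)-f_I(\hat y)\ge(\delta/2)e .
\]
Hence $g'(u)^{-1}\ge0$. Since $0<-g(u)\le\rho_ke$, the Newton successor $v^0$ of $u$ satisfies
\[
0\le v^0-u\le\sqrt{\sigma_k}\,(u-\hat y),\qquad g(v^0)\ge0 .
\]
By Lemma \ref{newt}, the subsequent points decrease to $z>u$. We have $g(\hat y)\le(4K^2\sigma_k^2-\delta)e<0$, so that lemma also applies with $\hat y$ in place of $u$. In this application $\xi_0\le\sqrt{\sigma_k}$, whence $\xi_2\le\sigma_k^2=\gamma$. Thus $v^2$ is acceptable.
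\qed

\section{An Improvement}\label{s3}

Proposition \ref{inner} bounds the cost of Step 3 by $O(\log(1/\gamma))$ linear systems. We now construct a starting point that brings this cost down to a polynomial in $n$ and $\lambda(\gamma)$, where
\[
\lambda(t)=\log\big(n+\log(1/t)\big).
\]
Fix an iteration, number its index set as $I=[r]$, and write $\lambda=\lambda(\gamma)$ and $w^*=z-u$.

We want to search for the binary exponents of the components of $w^*$. When $b\ge0$, the feasible set of a Z-TCP is convex in logarithmic variables. This is the convexity of geometric programming, which Friedland and Gaubert \cite{FG} used to approximate spectral radii of nonnegative tensors. Negative entries of $b$ and the shift by $u$ destroy it. We restore it by testing the $i$th constraint at the point of the ray $\{u+tw\}$ whose $i$th component has a prescribed value.

Let $0<\ell\le w^*$, let $q$ be an integer with $5r\le q\le5n+\log(1/\gamma)$, and put $h=2^{4q}\ell$. For $w>0$ and $U\subseteq[r]$, define
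\[
t_i=h_i/w_i,\qquad E_i(w)=g_i(u+t_iw)+\gamma-\gamma t_i,\qquad {\cal C}_U=\{w\ge\ell\mid E_U(w)\ge0\}.
\]
Set $p_{i0}=\gamma t_i$, $p_{ii}=0$, and $p_{ij}=-t_iw_j\,\partial_jg_i(u+t_iw)\ge0$ for $j\in[r]\setminus\{i\}$. Define the matrix $B=B(w)$ by
\[
(Bd)_i=\sum_{j=0}^rp_{ij}(d_i-d_j),\qquad d_0=0 .
\]
It is a Z-matrix with $Be>0$, so its principal submatrices have nonnegative inverses.

\begin{lemma}\label{model}
\begin{itemize}
\item[(a)] ${\cal C}_U$ is closed under minima and under multiplication by scalars at least one. If it is nonempty, it has a least element $z^U$.
\item[(b)] If $w\in{\cal C}_U$ and $w\le h$, then $\min\{w,w^*\}\in{\cal C}_{U'}$ for $U'=U\cup\{i\mid w_i^*\le w_i\}$.
\item[(c)] If $w\in{\cal C}_{[r]}$, then $g(u+2^{4q}w)\ge0$.
\item[(d)] For all vectors $w,\rho>0$,
\begin{equation}\label{two}
\frac{B(w)(\rho-e)}{\rho}\le E(\rho w)-E(w)\le B(w)\ln\rho .
\end{equation}
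\end{itemize}
\end{lemma}
{\bf Proof}
The $i$th component of $u+t_iw$ is the constant $u_i+h_i$. With $w_0=1$, the function $E_i$ is therefore a convex and nonincreasing function of the ratios $w_j/w_i$, $0\le j\le r$, $j\ne i$. In particular, it does not decrease when $w$ is scaled up, or when components other than $w_i$ are lowered. This gives (a): a minimizer of $e^Tw$ over the closed set ${\cal C}_U$ is its least element.

The function $\varphi(t)=(g_i(u+tw)+\gamma)/t$ is nondecreasing for $t>0$, because its numerator is convex and is nonpositive at zero. Also $E_i(w)\ge0$ exactly when $\varphi(t_i)\ge\gamma$. For $w=w^*$ we have $\varphi(1)=\gamma$, so $E_i(w^*)\ge0$ whenever $w_i^*\le h_i$. Lowering the other components proves (b). In (c) we have $t_i\le2^{4q}$. Thus $\varphi(2^{4q})\ge\gamma$, which proves the claim.

Each function $\ln(u_j+h_iw_j/w_i)$ is convex in $\ln w$. Hence so is every geometric mean of the components of $u+t_iw$, and so is $t_i$. By (\ref{form}), $E_i$ is concave in $\ln w$. Its derivative with respect to $\ln(w_j/w_i)$ is $-p_{ij}$. The upper bound in (\ref{two}) is the tangent inequality for this concavity. The lower bound is the tangent inequality for the convexity in the ratios.
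\qed

So ${\cal C}_U$ is convex in logarithmic variables, but it may be too thin for a direct volume argument. The following procedure deals with this. It finds either a nearby point of ${\cal C}_U$ or a separating inequality whose depth does not depend on the data.

\medskip\noindent
{\bf Procedure A.} The input is $U$ and a point $w^0$ with $\ell\le w^0\le2h$. Start with $w=w^0$.
\begin{itemize}
\item[]{\bf A1.} Let $S=\{i\in U\mid E_i(w)\le0\}$, $T=[r]\setminus S$ and $B=B(w)$. If $w_i\ge4w_i^0$ for some $i$, return $i$ and the row $\pi$ of $-B_S^{-1}B_{ST}$ with index $i$, extended by zeros to $[r]$.
\item[]{\bf A2.} If $E_U(2w)\ge0$, return $2w$.
\item[]{\bf A3.} Solve $B_Sd_S=-E_S(w)$, and put $d_T=0$ and $\nu=\|d\|$. Replace $w$ by $\rho w$, where $\rho_j=(1-d_j/(1+\nu))^{-1}$. Go to A1.
\end{itemize}

\begin{proposition}\label{pA}
Procedure A stops after $O(n\lambda)$ linear systems. It returns either a point of ${\cal C}_U$ below $8w^0$, or $i$ and $\pi\ge0$ with $\pi_i=0$, $e^T\pi\le1$ and
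\begin{equation}\label{cut}
\log(v_i/w_i^0)\ge2+\sum_j\pi_j\log(v_j/w_j^0)\qquad\mbox{for all }v\in{\cal C}_U .
\end{equation}
\end{proposition}
{\bf Proof}
In A3 we have $d\ge0$, $\rho\ge e$ and $\|\rho\|=1+\nu$. Put $\rho_0=1$. Since
\[
\ln(\rho_i/\rho_j)\le\rho_i/\rho_j-1=\rho_i(d_i-d_j)/(1+\nu),
\]
the upper bound in (\ref{two}) gives $E_i(\rho w)\le(1-\rho_i/(1+\nu))E_i(w)\le0$ for $i\in S$. So $S$ never shrinks, and it contains every component that has moved.

Suppose the procedure stops in A1, and let $v\in{\cal C}_U$ and $s=\log(v/w)$. By (\ref{two}), $(Bs)_S\ge0$, so $s_S\ge-B_S^{-1}B_{ST}s_T$. The matrix $-B_S^{-1}B_{ST}$ is nonnegative, and its row sums are at most one because $Be>0$. As $w_T=w_T^0$ and $w_i\ge4w_i^0$, we get (\ref{cut}). A point returned in A2 lies in ${\cal C}_U$ and is below $8w^0$.

Call a pass through A3 \emph{regular} if $\nu<1/4$ and it leaves $S$ unchanged. At most $r$ passes change $S$. A pass with $\nu\ge1/4$ multiplies some component by at least $5/4$, and $(5/4)^7>4$. So at most $8r$ passes are not regular.

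For a regular pass, let $\bar\rho=e+d/(1-\nu)$. Since $(1-\nu)\bar\rho\le e$, the lower bound in (\ref{two}) gives $E_S(\bar\rho w)\ge0$. The upper bound at the new point $w^+=\rho w$ then gives
\[
B_S(w^+)\ln(\bar\rho/\rho)_S\ge-E_S(w^+).
\]
The next direction therefore satisfies
\[
d_j^+\le\ln(\bar\rho_j/\rho_j)\le\frac{d_j}{1-\nu}-\frac{d_j}{1+\nu}\le3\nu^2 .
\]
Thus $3\nu^+\le(3\nu)^2$, where $3\nu<3/4$.

Finally we bound $\nu$ from below. Whenever A3 is entered, $w\le8h$ and so $t_i\ge1/8$. Euler's identity for the geometric means in (\ref{form}), together with (\ref{range}), gives
\[
B_{ii}\le\gamma t_i+\|u+t_iw\|\le2^{4q+4}t_i/\gamma .
\]
Since A2 failed and $E_i(2w)=E_i(w)+\gamma t_i/2$, some $i\in S$ satisfies $\gamma t_i/2<-E_i(w)\le B_{ii}\nu$. Hence $\nu>2^{-4q-5}\gamma^2$. Every run of consecutive regular passes thus has length $O(\lambda)$.
\qed

We insert these cuts into the ellipsoid method \cite[Chapter 3]{GLS}. Given an ellipsoid in $\mathbb R^r$ and a half-space whose boundary passes through its center, one step of that method computes an ellipsoid containing their intersection. The volume is multiplied by at most $\exp(-1/(2r+2))$, and the step uses $O(r^2)$ arithmetic operations and a square root.

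\medskip\noindent
{\bf Procedure B.} The input is $U$. Start with the ball circumscribed about the box $[0,4q+1]^r$. Perform $O(n^2\lambda)$ ellipsoid steps, enough to make the volume less than one. At a center $c$, choose the half-space as follows.
\begin{itemize}
\item[]{\bf B1.} If $c$ is outside the box, keep a coordinate half-space that contains the box. Otherwise run Procedure A with $w_j^0=2^{\lceil c_j\rceil}\ell_j$.
\item[]{\bf B2.} If it returns $i$ and $\pi$, keep $\{s\mid s_i-c_i\ge\pi^T(s-c)\}$.
\item[]{\bf B3.} If it returns a point, record the point and keep $\{s\mid e^Ts\le e^Tc\}$.
\end{itemize}
Return the componentwise minimum of the recorded points, if there are any.

\begin{proposition}\label{pB}
Procedure B solves $O(n^3\lambda^2)$ linear systems, and any point it returns lies in ${\cal C}_U$. If ${\cal C}_U$ contains a point below $h$, the procedure returns a point $w\le2^qz^U$.
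\end{proposition}
{\bf Proof}
The first two claims follow from Proposition \ref{pA} and Lemma \ref{model}(a). For the last, let $s^*=\log(z^U/\ell)$. The cube $Q=s^*+[0,1]^r$ lies in the box, so B1 retains it. For $s\in Q$ we have
\[
s-c=\log(z^U/w^0)+a\qquad\mbox{with }0\le a\le2e .
\]
By (\ref{cut}), B2 also retains $Q$. Since $Q$ has volume one, some step B3 must remove a part of it, and in that step $e^Tc<e^Ts^*+r$. The point $w$ recorded there satisfies $s^*\le\log(w/\ell)\le c+4e$. So the nonnegative numbers $\log(w_j/z_j^U)$ have sum at most $5r\le q$.
\qed

The improved method uses Procedure B either to raise a component of the lower bound $\ell$ or to tighten an upper bound on $w^*$.

\medskip\noindent
{\bf Algorithm 2. (A Lower Dimensional Newton Approach with Exponent Search)}

\noindent Run Algorithm 1, but compute the point $v^0$ of its Step 3 as follows.
\begin{itemize}
\item[]{\bf Initial.} Let $\ell=(\gamma/5)e$. Let $q$ be the least of the numbers $5r2^j$, $j=0,1,\ldots$, with $2^{12q}\ge5/\gamma^2$.
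\item[]{\bf Step 3a.} With $h=2^{4q}\ell$, run Procedure B for $U=[1],\ldots,[r]$. Let $[s]$ be the first set for which it does not return a point $w\le2^{2q}\ell$. If there is none, go to Step 3c.
\item[]{\bf Step 3b.} If a point $w\le h$ was returned for $[s]$, choose $i$ with $w_i>2^{2q}\ell_i$. Otherwise let $i=s$. Multiply $\ell_i$ by $2^q$ and go to Step 3a.
\item[]{\bf Step 3c.} Let $v^0=u+2^{4q}w$, where $w$ was returned for $[r]$. If $q=5r$, output $v^0$. Otherwise halve $q$ and go to Step 3a.
\end{itemize}

\begin{proposition}\label{cost}
Each iteration of Algorithm 2 finds an acceptable point with $O(n^5\lambda^3)$ linear systems.
\end{proposition}
{\bf Proof}
The initial $q$ is at most $\max\{5r,\log(1/\gamma)\}$, so $q$ stays in the range assumed above. We show that $\ell\le w^*\le2^{12q}\ell$ on every entry to Step 3a. Initially this follows from (\ref{range}).

Consider the first case of Step 3b. Here $z^{[s]}\le w\le h$. Lemma \ref{model}(b), applied to $z^{[s]}$, and the minimality of $z^{[s]}$ give $z^{[s]}\le w^*$. By Proposition \ref{pB}, $w_i^*\ge2^{-q}w_i>2^q\ell_i$.

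In the second case, suppose that $w_s^*\le2^q\ell_s$. There is a point $w'\in{\cal C}_{[s-1]}$ with $w'\le2^{2q}\ell$; for $s=1$ take $w'=\ell$. Lemma \ref{model}(a),(b) gives $\min\{2^qw',w^*\}\in{\cal C}_{[s]}$, so $z^{[s]}\le2^{3q}\ell$. Procedure B would then have returned a point below $h$, a contradiction. Thus Step 3b preserves $\ell\le w^*$ in both cases.

In Step 3c, Lemma \ref{model}(c) gives $g(v^0)\ge0$. By Lemma \ref{newt},
\[
w^*\le v^0-u\le2^{6q}\ell\le2^{6q}w^* .
\]
Hence the invariant survives the halving of $q$. At the output, Proposition \ref{inner} applies with $C=2^{30r}$, so $O(n+\lambda)$ Newton steps remain.

The number $q$ takes $O(\lambda)$ values. By the invariant, Step 3b occurs at most $12r$ times for each value. Procedure B is therefore called $O(n^2\lambda)$ times.
\qed

\begin{theorem}\label{th2}
For every Z-tensor and every $b$, Proposition \ref{mono} and Theorem \ref{th1} hold for Algorithm 2. It reaches iteration $k(t)$ after at most
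\[
N(t)=O\big(n^5(n+\lambda(t))\lambda(t)^3\big)
\]
linear systems. In particular, let the problem be feasible and $\eta,\varepsilon\in(0,1/2]$. Then $N(\eta/(4K^2))$ systems give an iterate with $\|\min\{x,F(x)\}\|\le\eta$, and
\[
N\big(\delta^2/(64K^4)\big)+3\lceil\log\log(1/\varepsilon)\rceil
\]
systems give an iterate with $(1-\varepsilon)x^*\le x\le x^*$.
\end{theorem}
{\bf Proof}
The proofs of Proposition \ref{mono} and Theorem \ref{th1} use nothing about Step 3 except that its output is acceptable. Before $k(t)$ there are at most $n+\lambda(t)$ iterations. Each has $\gamma\ge4^{-n}t^2$, hence $\lambda(\gamma)=O(\lambda(t))$. Now apply Proposition \ref{cost} and Theorem \ref{th1}.
\qed

\medskip\noindent{\bf Remark 2.}
The same count bounds the number of ellipsoid steps and of evaluations of each $F_i$ and its gradient. The integers $\lceil c_j\rceil$ and the powers of two cost $O(\lambda)$ operations each, by bisection and repeated squaring. So the total number of operations is polynomial in $n$, $m$, $\lambda(t)$ and the number of nonzero entries of ${\cal A}$.

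\medskip
For integer data we remove $K$ and $\delta$ by an algebraic separation bound, as was done for other problems in \cite{ESY,Tiwari}. The next lemma follows from quantifier elimination with coefficient bounds \cite[Theorem 14.16]{BPR} and Cauchy's bounds on the roots of a polynomial.

\begin{lemma}\label{sep}
There is an absolute integer constant $c\ge1$ with the following property. Consider a Boolean combination of sign conditions on polynomials in $(x,t)\in\mathbb R^n\times\mathbb R$ of degree at most $m$, with integer coefficients of modulus at most $2^H$, $H\ge1$. Let $T$ be the set of $t$ for which some $x$ satisfies it. Then every nonzero boundary point $t$ of $T$ satisfies $|\log|t||\le Hm^{cn}$.
\end{lemma}

\begin{theorem}\label{th3}
Suppose that, before normalization, the Z-tensor ${\cal A}$ and the vector $b$ have integer entries and norms at most $2^L$, for a positive integer $L$. With
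\[
O\big(n^5(n\log m+\log L)^4\big)
\]
linear systems, Algorithm 2 decides whether (\ref{tcp}) has a solution and, if so, finds the support of the least solution. For each $\varepsilon\in(0,1/2]$, at most $3\lceil\log\log(1/\varepsilon)\rceil$ further systems give $(1-\varepsilon)x^*\le x^{(k)}\le x^*$.
\end{theorem}
{\bf Proof}
After normalizing and clearing denominators, the polynomials $F_i(x)+t$ have integer coefficients of modulus at most $2^{2L}$. Let $H_1=2Lm^{cn}$, $H_2=H_1m^{cn}$ and $t_0=2^{-14H_2}$. Then $\lambda(t_0)=O(n\log m+\log L)$, so iteration $k=k(t_0)$ is reached within the stated bound.

Suppose the problem is feasible. Then $K$ and $2\delta$ are the respective infima of
\begin{gather*}
\{t\mid\exists x\ge0:\ F(x)\ge0,\ x^{[m-1]}\le te\},\\
\{t\ge0\mid\exists x\ge0:\ F(x)\ge-te,\ x_i=0\mbox{ for some }i\in I^*\}.
\end{gather*}
Both are positive. Lemma \ref{sep} gives $K\le2^{H_1}$ and $2\delta\ge2^{-H_1}$. Thus $\|y^{(k)}\|\le2^{H_1}$ and $t_0\le t_*$. Theorem \ref{th1}(ii) gives $I_k=I^*$ and the final claim.

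Suppose the problem is infeasible. By compactness, the set
\[
\{t\ge0\mid\exists x\ge0:\ F(x)\ge-te,\ x^{[m-1]}\le2^{H_1}e\}
\]
has a positive minimum, which is at least $2^{-H_2}$ by Lemma \ref{sep}. If $\|y^{(k)}\|\le2^{H_1}$, then by (\ref{res}) this set would contain $2^{2H_1+2}t_0<2^{-H_2}$. Therefore the problem has a solution if and only if $\|y^{(k)}\|\le2^{H_1}$.
\qed

\section{Examples}\label{s4}

Algorithm 2 is designed for its worst case bound. We have not optimized the exponents, and we report no numerical experiments. The following problems, with $m=3$ and strong M-tensors, can be analyzed exactly.

We compare with the two methods of \cite{LCG}, started at zero. Let $A=(a_{ij\ldots j})$ be the majorization matrix. On the set $I$ of violated constraints, both methods take a step of the form
\begin{equation}\label{old}
A_I(y_I^+-y_I)=p\qquad\mbox{with }0\le p\le-F_I(x).
\end{equation}

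\textbf{Problem 1.} For an integer $R\ge4$, let
\[
F_i(x)=(R+1)x_i^2-Rx_1x_2-1,\qquad i=1,2 .
\]
Here $x^*=e$, and $A$ is $R+1$ times the identity. The iterates of \cite{LCG} have $y_1=y_2$ and residual $1-y_1$. By (\ref{old}), each step lowers this residual by at most $1/(R+1)$, so halving it takes more than $R/2$ steps. Algorithm 2 attains relative error $\varepsilon$ with $O((\log\log R)^4+\log\log(1/\varepsilon))$ linear systems.

\textbf{Problem 2.} For $n\ge3$, let
\[
F_1=x_1^2-1,\qquad F_i=x_i^2-x_{i-1}x_n\ \ (1<i<n),\qquad F_n=x_n^2-4x_{n-1}^2-1 .
\]
The vector given by $v_n=1$, $v_{n-1}=1/3$ and $v_{i-1}=v_i^2/2$ for $1<i<n$ satisfies ${\cal A}v^2>0$. A feasible point has $x_n\ge1$ and, by induction, $x_i\ge x_n^{1-2^{1-i}}$ for $i<n$. From $x_n\ge2x_{n-1}$ we get $x_n^*\ge2^{2^{n-2}}$. So $\log K$ is exponential in $n$, although all coefficients have modulus at most four. Since $\|A_I^{-1}\|\le5$ and $\|F(x)\|\le5\|y\|+1$, a step (\ref{old}) multiplies $1+\|y\|$ by at most $26$. Such steps therefore need $\Omega(2^n)$ iterations to reach $x^*/2$, whereas the bound of Theorem \ref{th3} is polynomial in $n$.

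\textbf{Problem 3.} For positive integers $a_2,\ldots,a_{n-1}$ and $a$, let
\[
F_1=x_1^2-1,\qquad F_i=x_i^2-a_i\ \ (1<i<n),\qquad F_n=x_n^2-x_1(x_2+\cdots+x_n)+a .
\]
Then $x_n^*=0$ if $\sum_i\sqrt{a_i}\le a$, and $x_n^*>1$ otherwise. In the case of equality, strict complementarity fails and $x^*$ is discontinuous in $b$, yet Theorems \ref{th1}--\ref{th3} apply. The example also explains why we count real operations. A polynomial bound on the bit operations needed to find the support would solve the sum of square roots problem in polynomial time, which is a long-standing question \cite{ABKM}.

\end{document}
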